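# Hidden Convexity of Exact Chance Constraints for Input Flow Control in Jackson-Type Networks

Claude

*Autonomous unpublished manuscript*

Service guarantees in queueing networks are chance constraints. Flow control models usually replace them with conservative convex surrogates, imposed on simplified dynamics. We show that in a large class of networks the constraints themselves are convex under the true transient dynamics. The networks have one job class, arbitrary time-invariant routing, memoryless stations with concave and time-varying capacity, and general service times at uncongested nodes. The decision is an open-loop plan of Poisson input rates, one for each node and period. We prove that the probability of meeting a guarantee is log-concave in the plan. The guarantee may combine output targets at all times, occupancy limits at entry stations at all times, and a limit on the network population at its final time.

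We then show that Poisson input is almost the worst case. If such a guarantee fails with probability $\epsilon\le1/20$ under Poisson input, it fails with probability at most $\epsilon+10\epsilon^{3/2}$ under every input of independent jobs with the same means, including deterministic schedules. For one-sided guarantees, polynomially many simulation runs find a plan that is globally optimal up to any additive tolerance. Finally, for every $c\ge2$, the occupancy constraints of a $c$-server queue are all convex if and only if service times are geometric on a lattice.

*Key words*: Queueing networks, Flow control, Chance constraints, Log-concavity, Lorentzian polynomials, Distributional robustness

## 1. Introduction

Since Erlang's work on telephone exchanges, the quality of a queueing system has been stated as a probability: that a call finds a line, that a patient finds a bed, or that an order ships on time. For a single station in steady state there are formulas for such probabilities. For a network with time-varying input they depend on the transient law of a Markov chain with exponentially many states. Simulation can evaluate one plan, but it does not indicate how to find the best of them.

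Bandi and Loke (2018) addressed this difficulty with Pipeline Queues. They posed transient flow control with probabilistic guarantees, and obtained tractable formulations through two approximations. Each chance constraint is replaced by a bound on an exponential moment. The rule that a queue cannot release more jobs than it holds is also enforced only through such a bound. Their work raises a basic question: is the convexity produced by the approximations, or is it present in the queueing network?

For control of the input to a Jackson-type network, we show that it is present in the network.

### 1.1. Service Guarantees and Patient Flow

Consider a clinic in which patients move among triage, physicians and laboratories, with repeat visits. Staffing changes during the day, and some patients are present at opening. The clinic chooses how much demand to direct to each entrance in each period. It may require, each with probability 0.99, that the triage area never overflows, that cumulative discharges stay ahead of a schedule, and that at most five patients remain at closing.

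Our first theorem implies that if two plans meet these requirements, then so does their average. In particular, a plan that locally maximizes the number of patients admitted does so globally.

### 1.2. Optimal Control Problems

Let $\lambda$ be the vector of Poisson input rates, and let $\mathcal E_1,\dots,\mathcal E_J$ be the events to be guaranteed. We study

$$\max\ r\cdot\lambda\quad\text{s.t.}\quad \lambda\in\Lambda,\qquad \mathbb P_\lambda(\mathcal E_j)\ge1-\epsilon_j\quad(j=1,\dots,J).\tag{P}$$

Here $\Lambda$ is a polytope. Randomized admission, dispatching and deferral of Poisson demand all lead to sets of this kind. We also study a robust version **(R)**, in which the guarantees must hold for every input of independent jobs with mean $\lambda$. In both problems, capacities and internal routing are data, and the plan does not react to the state.

We group the earlier work by approach.

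**Convex Surrogates.** Exponential moment bounds give safe convex approximations of chance constraints (Nemirovski and Shapiro 2006). They underlie the satisficing constraints of Brown and Sim (2009) and Bandi and Loke (2018). They apply to more kinds of decisions than our results do, but they do not identify the optimum of (P).

**Fluid and Robust Models.** Several deterministic network flow problems with concave dynamics have exact convex formulations (Como et al. 2016, Schmitt and Lygeros 2018). Robust queueing describes randomness through uncertainty sets (Bandi et al. 2015). Neither approach gives the exact probabilities in (P). Exact stochastic optimization of an arrival profile has been studied mainly for single queues and expected costs; see Haviv and Ravner (2021).

**Stochastic Convexity.** The closest queueing results establish convexity in a scalar parameter (Shaked and Shanthikumar 1988). Related comparison and directional convexity results cover single stations and tandem lines with concave service rates (Chang et al. 1991, Meester and Shanthikumar 1993). These concern expectations of convex costs, which do not include the indicator of a violated guarantee.

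**Log-concavity.** The theorem of Prékopa (1973) makes chance constraints convex when the noise has a log-concave density and the constraints are jointly convex in noise and decision. In (P), the noise is discrete and the decision sets its distribution. We use instead the theory of strongly log-concave, or Lorentzian, polynomials (Gurvits 2009, Anari et al. 2019, Brändén and Huh 2020). That theory already covers a static case, the probability that independent Poisson counts lie in a polymatroid. Dughmi et al. (2011) earlier proved a related concavity for the expected rank of a matroid. We know of no previous result of this kind for transient networks with random service and routing.

### 1.3. Our Approach: Hyperbolic Value Functions

Convexity in queues is usually proved on sample paths and then averaged. That method is unavailable here, because a mixture of log-concave functions need not be log-concave.

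We treat the value function as a symmetric array indexed by the states of the individual jobs. Fixing all jobs but two leaves a matrix, and we show that this matrix has exactly one positive eigenvalue. Independent motion of the jobs preserves this property. Two jobs interfere only when they are at the same station, so congestion changes only the diagonal of the matrix. Since a delay never helps, it lowers the diagonal, and this cannot create a second positive eigenvalue.

### 1.4. Contributions and Structure of Paper

For the networks and service events defined in §2, we prove the following.

1. ***Convexity.*** The function $\lambda\mapsto\mathbb P_\lambda(\mathcal E)$ is log-concave, so (P) is a convex program (Theorem 1). No limiting regime, stability condition or restriction on topology is needed.
2. ***Tractability.*** For one-sided events with $\epsilon_j\le1/2$, (P) can be solved to additive tolerance $\delta$ with polynomially many simulation runs (Theorem 2).
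3. ***Robustness.*** For $\epsilon_j\le1/20$, problems (P) and (R) agree up to a lower-order change in the $\epsilon_j$. The change does not depend on the network, the horizon or the number of jobs (Theorem 3).
4. ***Necessity.*** At a station with $c\ge2$ servers, the only service laws that make all occupancy constraints convex are the lattice geometric ones (Theorem 4).

Theorems 1 and 2 appear in §3, and Theorems 3 and 4 in §4. We give examples in §5, discuss prices in §6 and conclude in §7. The appendices contain the remaining proofs.

**Notation:** $\mathbf 1_a$ is the unit vector at $a$, and $\mathbf 1_U$ is the indicator vector of a set $U$. A function $\pi\ge0$ is log-concave if $\pi(\theta u+(1-\theta)v)\ge\pi(u)^\theta\pi(v)^{1-\theta}$ for $0<\theta<1$. This property passes to pointwise limits.

## 2. The Network: Models and Formulations

### 2.1. Our Model

Time is discrete, $t=0,1,\dots,T$. Continuous time is treated in §4.3.

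**Definition 1.** A *network* has a finite node set $\mathcal V=\mathcal Q\cup\mathcal S\cup\mathcal O$, with three kinds of nodes.

a) A *station* $i\in\mathcal Q$ has a routing distribution $P_i$ on $\mathcal V$ and completion probabilities
$$1\ge\mu_i^t(1)\ge\mu_i^t(2)\ge\cdots\ge0.$$
The jobs at $i$ at time $t$ are ranked $1,2,\dots$. The job of rank $\ell$ completes with probability $\mu_i^t(\ell)$, and is then at a node drawn from $P_i$ at time $t+1$. Otherwise it stays.

b) At an *ample server* $v\in\mathcal S$, a job with present delay $s$ moves to node $w$ with probability $f^s_{vw}$. Otherwise it stays, with delay $s+1$. Jobs enter with delay $0$.

c) An *exit* $o\in\mathcal O$ keeps every job that reaches it.

**Remark 1.** A station with $c^t$ geometric servers has $\mu^t(\ell)=\mu$ for $\ell\le c^t$ and $\mu^t(\ell)=0$ otherwise. With $\mu=1$ it is a gate, which pushes $c^t$ jobs, or all of its jobs if it has fewer. An ample server can have any service time distribution. A gate followed by an ample server is thus the basic block of a Pipeline Queue, with a given push schedule and with the push constraint enforced exactly.

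### 2.2. Dynamics and Arrivals

A *slot* is a node together with a time in $\{1,\dots,T\}$. A job assigned to a slot appears at that node at that time. Let $m$ be the number of slots. A *plan* is a vector $\lambda\in\mathbb R_+^m$.

**Assumption 1 (Routing).** *The quantities $P_i$ and $f_{vw}^s$ do not depend on time. Given the current positions and ranks, jobs move independently of each other and of the past.*

**Assumption 2 (Arrivals).** *The controlled input places independent Poisson($\lambda_a$) numbers of jobs in the slots $a$. There is also a fixed finite set of background jobs, independent of each other and of the controlled input. Each has its own distribution over three possibilities: being present at time $0$ at some node with a bounded delay, appearing in some slot, or never appearing.*

The background can describe any initial state, as well as booked appointments with no-shows.

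Write $x_v^t$ for the number of jobs at node $v$ at time $t$, and $x^t(U)=\sum_{v\in U}x_v^t$. The population is $N^t=x^t(\mathcal Q\cup\mathcal S)$. The cumulative output at exit $o$ is $x_o^t$. The law of these counts does not depend on how jobs are ranked.

### 2.3. Performance Metrics and System Constraints

A set $U\subseteq\mathcal Q\cup\mathcal S$ is *upstream* if no job can move into it from a node outside it. The set $\mathcal Q\cup\mathcal S$ is always upstream. A station $i$ is an *entry station* if $\{i\}$ is upstream. A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 2.** A *service event* with final time $\tau\le T$ is an intersection of conditions of the following kinds:

i. output targets $x_o^t\ge d_o^t$, for any exits $o$ and times $t\le\tau$;

ii. occupancy limits $x_i^t\le\kappa_i^t$, for any entry stations $i$ and times $t\le\tau$;

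iii. population limits $x^\tau(U)\le\kappa_U$, for $U$ in a laminar family $\mathcal L$ of upstream sets.

It is *one-sided* if it uses only (i), or only (ii) and (iii).

Different events in (P) may have different final times. For example, (P) can require $\mathbb P_\lambda(N^t\le\kappa^t)\ge1-\epsilon_t$ for every $t$.

We also use a soft version. An *admissible cost* has the form $Z=\sum_{t=0}^\tau z_t$, where

$$z_t=\sum_{o\in\mathcal O}\phi_o^t(x_o^t)+\sum_{i\text{ entry}}g_i^t(x_i^t)+h_tN^t+\mathbb 1\{t=\tau\}\sum_{U\in\mathcal L}g_U\big(x^\tau(U)\big).\tag{1}$$

All functions in (1) are finite, nonnegative and convex on the nonnegative integers. The $\phi$'s are nonincreasing, the $g$'s are nondecreasing, and $h_t\ge0$.

The next result says that completing a service early cannot increase such a cost. The coupling is of a standard kind; compare Shanthikumar and Yao (1989).

**Proposition 1.** *Fix a time $u$ and the situation of finitely many jobs at that time, including the slots of those yet to appear. Suppose one job is at station $i$. Form a second system by placing that job instead at a node drawn from $P_i$. The systems can be coupled so that, at all times $t\ge u$, the second has at least as many jobs at every exit and at most as many in every upstream set.*

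*Proof of Proposition 1.* A *trip* is the path of a job from a completion at a station until it next reaches a station or an exit, if it ever does. By Assumption 1, the law of a trip does not depend on its starting time.

Give each station $j$ an i.i.d. sequence of trips, and let its $n$th completion take the $n$th trip in both systems. Jobs that are not at a station at time $u$ in the first system follow the same paths in both, until they first reach a station or an exit. Use common independent Bernoulli($\mu_j^t(\ell)$) variables $\xi_j^t(\ell)$ for the completions.

Let $C_j(t)$ count the trips started from $j$ during $[u,t]$. Regard the second system as the first with one trip started from $i$ at time $u$. Using primes for the second system, $C(u)=0$ and $C'(u)=\mathbf 1_i$.

Consider a move that occurs $L$ periods into the $n$th trip from $j$. It has occurred by time $t$ exactly when $t-L\ge u$ and $C_j(t-L)\ge n$. Hence the number $F_{vw}(t)$ of moves from $v$ to $w$ by time $t$ is a nondecreasing function of $C(u),\dots,C(t)$, and it is the same function in both systems. This also holds for $I_j(t)$, the initial content of $j$ plus all arrivals to $j$ by time $t$. Moreover,

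$$C_j(t+1)=C_j(t)+\sum_{\ell=1}^{I_j(t)-C_j(t)}\xi_j^t(\ell).$$

Because $\xi\in\{0,1\}$, the right side is nondecreasing in both $I_j(t)$ and $C_j(t)$ on the region $C_j(t)\le I_j(t)$. By induction, $C'\ge C$ and $F'\ge F$ at all times.

Apart from terms common to the two systems, $x_o^t$ equals $\sum_vF_{vo}(t)$, and $x^t(U)$ equals $-\sum_{v\in U,\,w\notin U}F_{vw}(t)$ when $U$ is upstream. Both claims follow. □

## 3. The Control Problem and Its Exact Convex Formulation

### 3.1. Convexity of Problem (P)

**Theorem 1.** *Consider a network under Assumptions 1 and 2. Let $Y$ be the indicator of a service event, or let $Y=e^{-Z}$ for an admissible cost $Z$.*

*a) The function $\lambda\mapsto\mathbb E_\lambda Y$ is log-concave on $\mathbb R_+^m$. In particular, if every $\mathcal E_j$ is a service event, the feasible set of (P) is convex.*

*b) Replace the Poisson input by $k$ jobs, each of which independently chooses a slot, or stays away, according to a distribution $p$. Then $(\mathbb E\,Y)^{1/k}$ is concave in $p$.*

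**Remark 2.** Suppose $\mathbb E_\lambda Z$ is finite. It is the limit of the convex functions $-\theta^{-1}\log\mathbb E_\lambda e^{-\theta Z}$ as $\theta\downarrow0$. A bound on the expected total time in the system, $\sum_t\mathbb E_\lambda N^t$, can therefore be added to (P) without losing convexity.

### 3.2. Proof of Theorem 1

Call a symmetric matrix *hyperbolic* if its entries are positive and it has exactly one positive eigenvalue. Write $M(x,y)=x^\top My$. A hyperbolic form cannot be positive definite on a two-dimensional subspace. This gives two facts:

- **(H1)** If $K$ is any real matrix and $R$ is positive semidefinite, then $KMK^\top-R$ has at most one positive eigenvalue.
- **(H2)** If $M(w,w)>0$, then $M(x,x)M(w,w)\le M(x,w)^2$ for all $x$.

Let $\Sigma$ be a finite set and $n\ge2$. A *slice* of a symmetric array $V:\Sigma^n\to(0,\infty)$ is a matrix obtained by fixing $n-2$ of its arguments. We call $V$ *hyperbolic* if all its slices are. We extend $V$ multilinearly to vector arguments.

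The proof uses two closure properties, proved in Appendix A.

**Lemma 1.** *If $V$ is hyperbolic and $w_3,\dots,w_n$ are probability vectors, then the matrix $V(\cdot,\cdot,w_3,\dots,w_n)$ is hyperbolic.*

**Lemma 2.** *Let $n(U)$ be the number of arguments that lie in $U\subseteq\Sigma$.*

*a) A hyperbolic array remains hyperbolic when multiplied by $e^{-h\,n(U)}$ for real $h$, or by $e^{-g(n(\{\sigma\}))}$ for convex $g$ and $\sigma\in\Sigma$.*

*b) If $\mathcal L$ is laminar and each $g_U$ is convex, the array $\exp\big(-\sum_{U\in\mathcal L}g_U(n(U))\big)$ is hyperbolic.*

Let $\Sigma_t$ be the finite set of possible states of one job at time $t$. A job may be absent for good, waiting for a later slot, at a station, at an ample server with a given delay, or at an exit. For an admissible cost and $n\ge2$ jobs, define

$$V_t(\sigma_1,\dots,\sigma_n)=\mathbb E\Big[\exp\Big(-\sum_{u=t}^{\tau}z_u\Big)\ \Big|\ \text{the job states at time }t\text{ are }\sigma_1,\dots,\sigma_n\Big].$$

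This array is positive and symmetric. The following lemma is the main step.

**Lemma 3.** *$V_t$ is hyperbolic for every $t\le\tau$.*

*Proof.* Adding singletons to a laminar family keeps it laminar. Hence $V_\tau$ is hyperbolic by Lemma 2(b), followed by Lemma 2(a) for the term $h_\tau N^\tau$.

Suppose $V_{t+1}$ is hyperbolic. Write $V_t=e^{-z_t}W$, where $W$ is the expectation of $V_{t+1}$ after one transition. Each exit and each station is a single element of $\Sigma_t$. By Lemma 2(a), it suffices to show that $W$ is hyperbolic.

Fix $\sigma_3,\dots,\sigma_n$, and let $n_i$ of these jobs be at station $i$. Give them the ranks $1,\dots,n_i$, so that jobs 1 and 2 rank last wherever they are. The distributions $w_3,\dots,w_n$ of the next states of the fixed jobs then do not depend on $\sigma_1$ or $\sigma_2$. By Lemma 1,

$$M=V_{t+1}(\cdot,\cdot,w_3,\dots,w_n)$$

is hyperbolic.

For $\sigma\in\Sigma_t$, let $K_\sigma$ be the distribution of the next state of a single additional job in state $\sigma$. Let $K$ be the matrix with these rows. For a station,

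$$K_i=\big(1-\mu_i^t(n_i+1)\big)\mathbf 1_i+\mu_i^t(n_i+1)P_i.$$

Unless $\sigma_1$ and $\sigma_2$ are the same station, jobs 1 and 2 move independently with laws $K_{\sigma_1}$ and $K_{\sigma_2}$. The corresponding entry of the slice of $W$ is $M(K_{\sigma_1},K_{\sigma_2})$.

If $\sigma_1=\sigma_2=i\in\mathcal Q$, job 2 has rank $n_i+2$. Its next state has law $K_i-\gamma_i(P_i-\mathbf 1_i)$, where

$$\gamma_i=\mu_i^t(n_i+1)-\mu_i^t(n_i+2)\ge0.$$

Therefore

$$W(\cdot,\cdot,\sigma_3,\dots,\sigma_n)=KMK^\top-\sum_{i\in\mathcal Q}\gamma_i\,M(K_i,P_i-\mathbf 1_i)\,\mathbf 1_i\mathbf 1_i^\top.\tag{2}$$

Apply Proposition 1 at time $t+1$. Whatever the states of the other jobs, moving job 2 from $i$ to a node drawn from $P_i$ does not increase the remaining cost. Averaging over the other jobs gives $M(K_i,P_i)\ge M(K_i,\mathbf 1_i)$.

The matrix subtracted in (2) is thus positive semidefinite. The slice has positive entries, so it is hyperbolic by (H1). □

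*Proof of Theorem 1.* First let $Y=e^{-Z}$. Let $b$ be the list of distributions of the background jobs on $\Sigma_0$. In part (b), the expectation is $q(p)=V_0(p,\dots,p,b)$, with $k$ copies of $p$. It is linear if $k=1$.

For $k\ge2$, let $M=V_0(\cdot,\cdot,p,\dots,p,b)$, with $k-2$ copies of $p$. This matrix is hyperbolic by Lemmas 1 and 3. Along a direction $x$,

$$q=M(p,p),\qquad q'=kM(x,p),\qquad q''=k(k-1)M(x,x).$$

By (H2),

$$(q^{1/k})''=(k-1)\,q^{1/k-2}\big[M(x,x)M(p,p)-M(x,p)^2\big]\le0.$$

This proves (b), and shows that $q$ is log-concave.

For (a), take $k$ large and let $p$ put mass $\lambda_a/k$ on slot $a$, with the remaining mass on absence. This $p$ is affine in $\lambda$. As $k\to\infty$, the slot counts converge in total variation to independent Poisson variables. Since $0\le Y\le1$, we have $q(p)\to\mathbb E_\lambda Y$, and (a) follows.

Finally, take a service event. Let $Z$ be the sum of the violations $(d-x)^+$ and $(x-\kappa)^+$ of its conditions. Then $\theta Z$ is admissible, and $e^{-\theta Z}$ decreases to the indicator of the event as $\theta\to\infty$. Both conclusions pass to the limit. □

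### 3.3. Tractability of the Model

Convexity does not by itself give an algorithm. At a poor plan the success probability may be exponentially small, and simulation cannot estimate the gradient of its logarithm. We avoid this by measuring gradients only near the boundary of a violated constraint.

**Theorem 2.** *Let $\Lambda\subseteq[0,B]^m$ be a polytope, and let all $\epsilon_j\le1/2$. Suppose each service event $\mathcal E_j$ is one-sided, or is supplied with a plan in $[0,B]^m$ that satisfies its own constraint. Let $0<\delta\le1/4$ and $0<\beta<1$. If (P) is feasible, a randomized algorithm returns, with probability at least $1-\beta$, a plan $\lambda\in\Lambda$ such that*

$$r\cdot\lambda\ge\mathrm{OPT}-\delta,\qquad\mathbb P_\lambda(\mathcal E_j)\ge1-\epsilon_j-\delta\quad\text{for all }j.$$

*The numbers of simulation runs and of Euclidean projections onto polytopes are polynomial in $m$, $J$, $B$, $1/\delta$, $\log(1/\beta)$ and $\log(2+\|r\|_1)$.*

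A run lasts $T$ periods and has at most $mB+1$ controlled jobs on average. The state space is never enumerated. The proof is in Appendix B.

## 4. Modeling Flexibility and Its Limits

### 4.1. Modeling Scheduled and Non-Poisson Arrivals

An *independent input* consists of finitely many independent jobs. Job $j$ appears in slot $a$ with probability $w_j(a)$, and stays away with the remaining probability. The mean of the input is $\sum_jw_j$. Examples include deterministic release schedules, and appointments with individual patterns of lateness and no-shows.

Let $\bar\epsilon(\lambda)$ be the supremum of the failure probability of $\mathcal E$ over all independent inputs with mean $\lambda$.

**Theorem 3.** *Let $\mathcal E$ be a service event, and suppose $\epsilon=1-\mathbb P_\lambda(\mathcal E)\le1/20$. Then*

$$\epsilon\ \le\ \bar\epsilon(\lambda)\ \le\ \epsilon+\min\big\{10\,\epsilon^{3/2},\ 5\,\epsilon^2\log^2(6/\epsilon)\big\},$$

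*where the right side is $0$ if $\epsilon=0$.*

For tolerances $\epsilon_j\le1/20$, the convex feasible set of (P) therefore contains the feasible set of (R). It is in turn contained in the feasible set of (R) with tolerances $\epsilon_j+10\epsilon_j^{3/2}$. In particular, a plan can be implemented by releasing $\lfloor\lambda_a\rfloor$ jobs in slot $a$, and independently one more with probability $\lambda_a-\lfloor\lambda_a\rfloor$.

For a single sum of Bernoulli variables, comparisons of this kind go back to Hoeffding (1956). They are false for general monotone events. For instance, the event that at least one of $k$ slots is empty fails surely when each slot receives one job. Under Poisson input with the same mean, it fails with probability only $(1-1/e)^k$.

*Proof of Theorem 3.* Poisson input is a limit of independent inputs with mean $\lambda$, which gives the lower bound. For the upper bound, fix $w_1,\dots,w_k$ with sum $\lambda$.

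For $\alpha\in\mathbb Z_+^k$, let $v(\alpha)$ be the probability of $\mathcal E$ when the input has $\alpha_j$ independent copies of job $j$. Let $A_1,\dots,A_k$ be independent Poisson(1) variables. Then $\mathbb E\,v(A)=1-\epsilon$, and we must bound $v(1,\dots,1)$ from below.

*Step 1: removing the Poisson variables.* We follow the capacity argument of Gurvits (2009). For $0\le j\le k$, let

$$F_j(u_{j+1},\dots,u_k)=\sum_{\alpha_{j+1},\dots,\alpha_k}v(1,\dots,1,\alpha_{j+1},\dots,\alpha_k)\prod_{l>j}\frac{u_l^{\alpha_l}}{\alpha_l!}.$$

This equals $\exp(\sum_{l>j}u_l)$ times the probability of $\mathcal E$ under the plan $\sum_{l>j}u_lw_l$, with jobs $1,\dots,j$ added to the background. By Theorem 1, $F_j$ is log-concave.

Fix $u_{j+1},\dots,u_k>0$ and put $g(u)=F_{j-1}(u,u_{j+1},\dots,u_k)$. Then $g'(0)=F_j(u_{j+1},\dots,u_k)$. We claim that

$$\inf_{u>0}g(u)/u\le e\,g'(0).$$

If $g(0)=0$, let $u\downarrow0$. Otherwise, log-concavity gives $g(u)\le g(0)\exp(ug'(0)/g(0))$. Take $u=g(0)/g'(0)$, or let $u\to\infty$ if $g'(0)=0$.

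Apply the claim for $j=1,\dots,k$ and substitute $u_j=e^{y_j}$. This gives

$$v(1,\dots,1)\ \ge\ e^{-k}\inf_{u>0}\frac{F_0(u)}{u_1\cdots u_k}\ =\ \inf_{y\in\mathbb R^k}\mathbb E\big[v(A)e^{X}\big],\qquad X=\sum_jy_j(A_j-1).\tag{3}$$

*Step 2: moment bounds.* If $y=0$, the expectation in (3) is $1-\epsilon$. If $\epsilon=0$, it is at least 1 by Jensen's inequality. Assume now that $\epsilon>0$ and $\sigma^2=\sum_jy_j^2>0$.

We have $\mathbb EX=0$, $\mathbb EX^2=\sigma^2$ and $\mathbb EX^4=3\sigma^4+\sum_jy_j^4\le4\sigma^4$. Hölder's inequality gives $\sigma^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. Hence

$$\mathbb EX^+=\mathbb EX^-\ge\sigma/4.$$

A second use of Hölder's inequality gives

$$\mathbb E\big[(1-v(A))|X|\big]\le\sqrt2\,\epsilon^{3/4}\sigma.$$

Since $e^z-1-z\le z^2$ for $|z|\le1$, we also have $\mathbb Ee^{|X|/\sigma}\le2e<6$. Jensen's inequality under the density $(1-v(A))/\epsilon$ then gives

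$$\mathbb E\big[(1-v(A))|X|\big]\le\epsilon\log(6/\epsilon)\,\sigma.$$

Put $\eta=4\min\{\sqrt2\,\epsilon^{3/4},\ \epsilon\log(6/\epsilon)\}$. Since $\epsilon\le1/20$, we have $\eta<0.6$. Both $\mathbb E[v(A)X^+]$ and $\mathbb E[v(A)X^-]$ lie between $(1-\eta)\mathbb EX^+$ and $\mathbb EX^+$.

*Step 3: recentering.* Let $\nu$ be the probability measure with density $v(A)/(1-\epsilon)$, and let $s=\log(\mathbb E_\nu X^-/\mathbb E_\nu X^+)$. By Step 2,

$$|s|\le-\log(1-\eta)\le1.53\,\eta.$$

Let $\nu'$ be the probability measure proportional to $e^{s\mathbb 1\{X>0\}}\nu$. The choice of $s$ gives $\mathbb E_{\nu'}X=0$.

Let $\psi$ be the cumulant generating function of $\mathbb 1\{X>0\}$ under $\nu$. Since $\psi''\le1/4$,

$$\mathrm{KL}(\nu'\|\nu)=s\psi'(s)-\psi(s)=\int_0^su\,\psi''(u)\,du\le s^2/8\le0.3\,\eta^2.$$

By Jensen's inequality, $\log\mathbb E_\nu e^X\ge\mathbb E_{\nu'}X-\mathrm{KL}(\nu'\|\nu)\ge-0.3\eta^2$. Therefore

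$$\mathbb E\big[v(A)e^X\big]\ge(1-\epsilon)e^{-0.3\eta^2}\ge1-\epsilon-0.3\eta^2.$$

This holds for every $y$, so (3) gives the stated bound. □

**Remark 3.** The correction is optimal up to a factor of order $\log^2(1/\epsilon)$. Send one job to an ample server, where it is still present at time $\tau$ with probability $p$. Let $\mathcal E=\{N^\tau=0\}$. Poisson input with the same mean has $\epsilon=1-e^{-p}$, so $\bar\epsilon\ge p\ge\epsilon+\epsilon^2/2$.

### 4.2. Modeling General Service Distributions

Our model allows general service times at ample servers, but not where jobs wait for a server to become free. The next theorem shows that this restriction is necessary.

Consider an initially empty, nonpreemptive first-come-first-served queue with $c$ servers and Poisson($\lambda_t$) arrivals at time $t$. Service times are i.i.d. copies of a positive integer variable $S$. A job that starts at time $u$ is present through time $u+S-1$.

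**Theorem 4.** *Fix any $c\ge2$. The following are equivalent.*

*a) $\mathbb P_\lambda(N^\tau\le\kappa)$ is log-concave in $\lambda$ for all $\tau$ and $\kappa$.*

*b) The set $\{\lambda:\mathbb P_\lambda(N^\tau\le1)\ge1-\epsilon\}$ is convex for all $\tau$ and all $\epsilon\in(0,1/2]$.*

*c) For some integer $d\ge1$, the variable $S/d$ is geometric on $\{1,2,\dots\}$, possibly with success probability one.*

The proof is in Appendix B. For every other service law, it produces nonconvex feasible sets with arbitrarily small $\epsilon$. No formulation that is convex in the input rates can therefore be exact for general multi-server queues.

### 4.3. Modeling Waiting Times, Random Demand and Continuous Time

**Corollary 1.** *Each of the following probabilities is log-concave in the Poisson input rates.*

*a) The probability that a job arriving last at time $t$ waits at most $w$ periods, at a first-come-first-served station with $c$ geometric servers and no feedback.*

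*b) The probability that such a job passes through a line of first-come-first-served single-server geometric stations within $w$ periods, when all arrivals join the first station.*

*c) The probability of a service event whose output targets are cumulative sums of Poisson or binomial demands, independent of each other and of the network.*

*d) The probability of a service event involving finitely many times in a continuous-time Jackson network with fixed initial state and routing. Here arrival rates are integrable functions of time. Each station's total service rate is piecewise constant in time, and is nondecreasing and concave in its queue length, with value zero at zero.*

*Proof of Corollary 1.* In (a) and (b), later arrivals do not affect the job, so we delete them. In (a), the event is that at most $c-1$ earlier jobs remain at time $t+w$. In (b), add the job to the background. The event is then $N^{t+w}=0$. Theorem 1 applies to both.

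For (c), consider a Binomial($n,p$) demand at exit $o$ and time $t$. Replace it by a demand of $n$, and add $n$ background jobs that each appear at $o$ at time $t$ with probability $1-p$. This leaves the probability of the event unchanged. Poisson demand is a limit of binomial demand.

For (d), use periods of length $h$. If a station's total service rate with $\ell$ jobs is $R(\ell)$, take $\mu(\ell)=h(R(\ell)-R(\ell-1))$. The slot means are integrals of the arrival rates, hence linear in them. Given the finitely many arrival epochs, the discretized chain has finitely many states and transition matrices $I+hQ+O(h^2)$, where $Q$ is the current generator. Its finite-dimensional laws therefore converge as $h\to0$. Bounded convergence completes the proof. □

Partial observability is also compatible with convexity. If the initial state is only known to lie in a given set, imposing the guarantees for every member gives an intersection of convex sets.

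## 5. Illustrations

**The Cost of a Surrogate.** Let an ample server have Poisson occupancy $x$ with mean $\bar x$, and require $\mathbb P(x>\kappa)\le\epsilon$. The certificate in Proposition 3 of Bandi and Loke (2018) asks for $\mathbb Ee^{\zeta(x-\kappa)}\le1$ with $\zeta\ge\log(1/\epsilon)$. This forces

$$\bar x\le\kappa\,\frac{\epsilon\log(1/\epsilon)}{1-\epsilon}.$$

For $\epsilon=0.01$, the load is at most 4.7% of $\kappa$. The exact constraint permits $\bar x=\kappa-O(\sqrt\kappa)$. A retuned Chernoff bound would recover much of the difference in this example. Problem (P) needs no such tuning, and remains exact when queues and feedback are added.

The next three examples explain the restrictions in §2.

**Population Limits at Two Times.** Take one ample server with service time 2, and rates $(s,4-2s,s)$ in periods 1, 2 and 3. Then

$$\mathbb P(N^2\le1,\ N^3\le1)=e^{-4}(5+s^2),$$

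which is not log-concave on $[0,2]$. Condition (iii) of Definition 2 is therefore confined to one time per event.

**Sets That Are Not Upstream.** Let two gates, each pushing one job per period, feed a node $v$. If they receive rates $\lambda_1$ and $\lambda_2$ at time 1, then

$$\mathbb P(x_v^2\le1)=1-(1-e^{-\lambda_1})(1-e^{-\lambda_2}).$$

This equals 1 on both axes and is smaller between them.

**Random Environments.** Suppose a station either serves nobody or clears all its jobs, with equal probabilities. One period after a Poisson($\lambda$) batch arrives, it is empty with probability $(1+e^{-\lambda})/2$. This is strictly log-convex, although Theorem 1 holds in each environment separately.

## 6. Discussions

The tractability of Pipeline Queues rests on the fact that independent job transitions preserve exponential functions of the state. Competition for servers destroys that form. Exponential functions correspond to positive arrays of rank one, and the hyperbolic arrays are a larger class. Lemma 3 shows that this class survives competition for servers, provided early completion is beneficial.

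**Duality and Prices.** Let $\pi_j(\lambda)=\mathbb P_\lambda(\mathcal E_j)$. Differentiating the Poisson weights gives

$$\partial_a\pi_j(\lambda)=\mathbb P_\lambda(\mathcal E_j\text{ with one more job in slot }a)-\mathbb P_\lambda(\mathcal E_j).\tag{4}$$

Suppose all $\epsilon_j<1$ and some plan in $\Lambda$ satisfies every guarantee strictly. By Theorem 1, the Karush–Kuhn–Tucker conditions are then necessary and sufficient. A feasible $\lambda^*$ is optimal exactly when there are multipliers $y_j\ge0$, zero for slack constraints, such that $\lambda^*$ maximizes

$$\sum_a\Big(r_a+\sum_jy_j\,\partial_a\pi_j(\lambda^*)\Big)\lambda_a$$

over $\Lambda$. By (4), each slot is charged for the additional risk that one job in it creates.

## 7. Conclusions

In single-class networks with memoryless stations and time-invariant routing, the probabilities of the service events in Definition 2 are log-concave in the Poisson input plan. Chance-constrained input control is therefore a convex problem under the true transient dynamics. For one-sided guarantees it can be solved by simulation. At high reliability, its solutions remain nearly feasible for all independent inputs with the same means.

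We have not treated decisions on staffing or internal routing, or policies that react to the state. The analogue of Theorem 4 for a single server also remains open.

## A. Lemmas Used in Theorem 1

Lemmas 1 and 2 are instances of the theory of Lorentzian polynomials (Brändén and Huh 2020). We include direct proofs. The spectral argument for Lemma 1 is that of Anari et al. (2019) and Shenfeld and van Handel (2019).

*Proof of Lemma 1.* By induction on $n$, it suffices to show that inserting one probability vector $w$ into a hyperbolic array of order $n\ge3$ gives a hyperbolic array. After fixing $n-3$ arguments, we may take $n=3$. By continuity of eigenvalues, we may assume $w>0$.

Let $M=V(\cdot,\cdot,w)$, and let $D$ be diagonal with entries $(Mw)_\sigma/w_\sigma$. Applying (H2) to the slice $V(\cdot,\cdot,\mathbf 1_\sigma)$ gives, for every $x$,

$$(Mx)_\sigma^2=V(x,w,\mathbf 1_\sigma)^2\ge V(x,x,\mathbf 1_\sigma)\,(Mw)_\sigma.$$

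Multiply by $w_\sigma/(Mw)_\sigma$ and sum over $\sigma$. This gives

$$x^\top MD^{-1}Mx\ge x^\top Mx.$$

Hence every eigenvalue $\theta$ of $D^{-1/2}MD^{-1/2}$ satisfies $\theta^2\ge\theta$. This matrix has positive entries, and $D^{1/2}w$ is a positive eigenvector with eigenvalue 1. By the Perron–Frobenius theorem, all its other eigenvalues are less than 1, and therefore at most 0. By Sylvester's law of inertia, $M$ has exactly one positive eigenvalue. □

*Proof of Lemma 2.* Fix $n-2$ arguments. By (H1), a slice stays hyperbolic when it is multiplied by a positive constant, or when its rows and columns are rescaled by the same positive factors. This handles the factor $e^{-h\,n(U)}$.

Now take a convex $g$, and suppose $l$ of the fixed arguments lie in $U$. Put

$$\gamma_U=\exp\big(-g(l+2)+2g(l+1)-g(l)\big)\in(0,1].$$

Up to rescalings of the kind just described, the factor $e^{-g(n(U))}$ multiplies the entries in $U\times U$ by $\gamma_U$ and leaves the others unchanged. If $U$ is a singleton, this lowers one diagonal entry, so (H1) proves (a).

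For (b), the rescaled slice has entries $\prod_{U\ni\sigma,\sigma'}\gamma_U$. The members of $\mathcal L$ containing both $\sigma$ and $\sigma'$ form a chain. Telescoping along this chain shows that the slice equals

$$\mathbf 1_\Sigma\mathbf 1_\Sigma^\top-\sum_{U\in\mathcal L}(1-\gamma_U)\Big(\prod_{U'\in\mathcal L,\ U'\supsetneq U}\gamma_{U'}\Big)\mathbf 1_U\mathbf 1_U^\top.$$

It is hyperbolic by (H1). □

## B. Proofs of Theorems 2 and 4

*Proof of Theorem 2.* Write $\rho_j=1-\epsilon_j$. By (4), every partial derivative of $\pi_j$ lies in $[-1,1]$ and can be estimated by simulation. We use fresh samples for each estimate. By Hoeffding's inequality and a union bound, polynomially many runs give all the accuracies required below with probability at least $1-\beta$. We work on that event.

*Reference plans.* An added job can be ranked last everywhere, so that it does not disturb the others. Adding jobs therefore only increases the counts. For a one-sided event, $\pi_j$ is thus maximized over $[0,B]^m$ at a known corner, either $0$ or $(B,\dots,B)$. Since (P) is feasible, we have in every case a plan $\lambda^j\in[0,B]^m$ with $\pi_j(\lambda^j)\ge\rho_j$.

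*One objective level.* Fix $\gamma$ and let $\Lambda_\gamma=\Lambda\cap\{r\cdot\lambda\ge\gamma\}$. Declare failure if this set is empty, and otherwise start at any $\lambda\in\Lambda_\gamma$.

A plan *passes test $j$* if an estimate of $\pi_j$, accurate to $\delta/8$, is at least $\rho_j-\delta/2$. If $\lambda$ passes all tests, return it. It then satisfies $\pi_j(\lambda)\ge\rho_j-\delta$ for all $j$.

Otherwise, let $j$ be a failed test. Walk along the segment from $\lambda^j$ to $\lambda$ in steps of $\ell_1$-length at most $\delta/8$, reusing the existing estimate at $\lambda$. Let $\lambda'$ be the first point that fails test $j$. The point $\lambda^j$ passes, and $\pi_j$ is 1-Lipschitz in $\ell_1$. Hence

$$\tfrac14\le\rho_j-\tfrac{3\delta}{4}\le\pi_j(\lambda')\le\rho_j-\tfrac{3\delta}{8}.$$

Let $g=\nabla\pi_j(\lambda')$. For every plan $\lambda^*$ with $\pi_j(\lambda^*)\ge\rho_j$, log-concavity gives

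$$g\cdot(\lambda^*-\lambda')\ge\pi_j(\lambda')\log\frac{\pi_j(\lambda^*)}{\pi_j(\lambda')}\ge\frac{3\delta}{32}.\tag{5}$$

This applies to $\lambda^*=\lambda^j$. Since $\lambda'-\lambda$ is a nonnegative multiple of $\lambda^j-\lambda'$, we get $g\cdot(\lambda'-\lambda)\ge0$. Adding this to (5) yields $g\cdot(\lambda^*-\lambda)\ge3\delta/32$.

Estimate $g$ by $\hat g\in[-1,1]^m$, with error at most $\delta/(32mB)$ in each coordinate. Then $\hat g\cdot(\lambda^*-\lambda)\ge\delta/16$ for every feasible $\lambda^*$. Replace $\lambda$ by the projection of $\lambda+\delta\hat g/(16m)$ onto $\Lambda_\gamma$, and repeat.

Suppose $\gamma\le\mathrm{OPT}$, and let $\lambda^*$ be optimal, so that $\lambda^*\in\Lambda_\gamma$. Each update reduces $\|\lambda-\lambda^*\|_2^2$ by at least

$$2\cdot\frac{\delta}{16m}\cdot\frac{\delta}{16}-\Big(\frac{\delta}{16m}\Big)^2m=\frac{\delta^2}{256m}.$$

The initial squared distance is at most $mB^2$. A plan is therefore returned within $256m^2B^2/\delta^2$ updates. We declare failure if this number is exceeded, which can happen only when $\gamma>\mathrm{OPT}$.

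*Bisection.* Bisect on $\gamma\in[-B\|r\|_1,\ B\|r\|_1+1]$. Keep a lower endpoint at which a plan was returned, and an upper endpoint at which failure was declared. When they are within $\delta$, the plan at the lower endpoint has the required properties. □

*Proof of Theorem 4.* Clearly (a) implies (b).

*(c) implies (a).* Let $S/d$ have success probability $\mu$. A job in service at time $t$ has exactly one possible completion epoch in $(t,t+d]$. Given the past, it completes then with probability $\mu$, independently of the other jobs. A job that starts after $t$ cannot complete by $t+d$. Hence

$$N^{t+d}=N^t-\mathrm{Bin}\big(\min(N^t,c),\mu\big)+(\text{arrivals in }(t,t+d]).$$

Observed at the times $\tau,\tau-d,\tau-2d,\dots$, the queue is a single geometric station. Its Poisson input means are linear in $\lambda$, so Theorem 1 applies.

*(b) implies (c).* Let $G(j)=\mathbb P(S>j)$, and let $d$ be the least possible value of $S$. Put $q=G(d)$ and $p=1-q>0$. If $G(d+j)=qG(j)$ for every $j\ge1$, then $G(j)=q^{\lfloor j/d\rfloor}$, which is (c). Suppose instead that, for some $j\ge1$,

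$$\Delta=G(d+j)-qG(j)\ne0.$$

Shift the clock, and allow arrivals only at times $-j$, $0$ and $d$, with means $\eta x$, $\eta y$ and $\eta z$. Let $N$ be the population at time $d$. Let $N_\infty$ be the population at that time with the same jobs and service times, but infinitely many servers. Then $N\ge N_\infty$, and $N_\infty$ is Poisson with mean $\eta\,(G(d+j)x+qy+z)$.

The two populations differ only if the first two batches contain at least $c+1$ jobs. Therefore, as $\eta\to0$,

$$\mathbb P(N\ge2)=\mathbb P(N_\infty\ge2)+\eta^{c+1}R(x,y)+O(\eta^{c+2}),\tag{6}$$

where $R\ge0$ is a homogeneous polynomial of degree $c+1$. It accounts for the cases with exactly $c+1$ jobs, all in the first two batches. In these cases only the last job can be delayed.

If all jobs are in the first batch, the contribution to $R$ is a constant multiple of $x^{c+1}$. Otherwise the last job arrives at time 0. Then $N\ge2>N_\infty$ holds exactly when:

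- the last job has service time $d$, which has probability $p$;
- the other $c$ jobs are all present at time 0; and
- exactly one of those $c$ jobs is present at time $d$.

If $i$ of the other jobs are in the second batch, the leading Poisson weight is

$$\frac{x^{c-i}y^{i+1}}{(c-i)!\,(i+1)!}=\int_0^y\frac{x^{c-i}\ell^{\,i}}{(c-i)!\,i!}\,d\ell.$$

Given $i$, the probability of the last two conditions is the coefficient of $\zeta$ in

$$\big(G(j)-G(d+j)+G(d+j)\zeta\big)^{c-i}(p+q\zeta)^i.$$

Put $a(\ell)=G(d+j)x+q\ell$ and $b(\ell)=(G(j)-G(d+j))x+p\ell$. Summing over $i$ with the binomial theorem, these cases contribute

$$\frac{p}{(c-1)!}\int_0^ya(\ell)\,b(\ell)^{c-1}\,d\ell.$$

We have $p\,a(\ell)=q\,b(\ell)+\Delta x$. Writing $b=b(y)$ and integrating, we obtain, for some constant $\gamma$,

$$R=\gamma x^{c+1}+\frac1{p\,(c-1)!}\Big(\frac{q\,b^{c+1}}{c+1}+\frac{\Delta\,x\,b^c}{c}\Big).$$

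The map $(x,y)\mapsto(x,b)$ is linear and invertible. At $x=0$ and $b>0$, we have $R_{xx}=0$ because $c\ge2$, while $R_{xb}\ne0$ because $\Delta\ne0$. The Hessian has negative determinant there, and also at nearby interior points. So $R$ is not convex on $\mathbb R_+^2$.

It follows that $R$ is not quasi-convex. Otherwise $R^{1/(c+1)}$ would be the gauge of the convex set $\{R\le1\}$, and hence $R$ would be convex. There are therefore two points of $\mathbb R_+^2$, and a point between them at which $R$ is strictly larger than at both.

At these three points, set $z=C-G(d+j)x-qy$, with $C$ large enough that $z\ge0$. The three plans are collinear, and $N_\infty$ has the same law under each. By (6), for small $\eta$ the middle plan has a strictly larger failure probability than the other two. All three failure probabilities are positive and tend to zero with $\eta$. This contradicts (b). □
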